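# Independent Components under Arbitrary Sample Gains: Identifiability in High Dimension without Symmetry or Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sample of a linear mixture of independent sources is assumed to be multiplied by an unknown positive gain, which may depend on the data in any way. Only the directions of the samples are then informative. It is proved that these directions determine the columns of the mixing matrix up to order and scale. The sources are required to be non-Gaussian with bounded densities and finite means. The matrix is required to have rank $m$ and at most $m+k$ pairwise non-parallel columns, where $m\ge 125k+200$. The sources need not be symmetric or centered. For square mixtures with $m\ge200$, in bounded classes of models kept away from normal and gamma laws, a minimum distance estimator has error $O(n^{-1/2}+\varepsilon)$ when all $n$ gains are adversarial and a fraction $\varepsilon$ of the samples is replaced. An appendix shows that the Keeling–Kunisch iteration for the geometric median can cycle for small step sizes.

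**Keywords:** independent component analysis, robustness, spatial signs, identifiability, Darmois–Skitovich theorem

## 1 Introduction

Independent component analysis (ICA) seeks the matrix $A$ in a model $y=Az$ whose sources $z_j$ are independent. Keeling and Kunisch [9] propose $\ell_1$ methods to make this task robust against outliers. The outlier in their application has a particular form: one frame of an image sequence is too bright, because its raw intensities have been multiplied by a constant. Their experiment shows that one such frame can be tolerated. The question considered here is whether the components survive when *every* sample is corrupted in this way, by gains about which nothing is known.

Such gains erase the lengths of the samples and leave only the spatial signs $y/|y|$. They act before the data are centered, so neither subtracting a center nor taking pairwise differences preserves the model. In particular, the usual reduction to symmetric sources, used for heavy tails in [1], is unavailable. An answer suited to raw intensities must allow skewed sources with unknown means.

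The classical identifiability theory starts from the full law of $y$. It is due to Comon [3] for square matrices, and to Kagan, Linnik and Rao [7] and Eriksson and Koivunen [5] for any number of sources. See [6] for a recent account. Estimating functions for centered sources with dependent variances are studied in [8]. The closest identifiability result appears to be that of Mesters and Zwiernik [12]. In their common variance model the matrix is square, the sources are centered, the gain is independent of the sources, and a moment or cumulant tensor satisfies a genericity condition. When the gain depends on the data, moments of the observations carry no such structure.

Directions alone are known to suffice for some related problems. They determine the shape matrix of a centered normal law [13]. Kotlarski [10] showed that the joint law of the ratios of three independent positive variables determines their laws up to a common scale, under a non-vanishing condition. See also [2] for characterizations by absolute moments of linear forms. In [2] and [10] the independent coordinates are given, whereas in ICA they are the unknown.

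The main result here, Theorem 1, states that in high dimension the directions determine the columns of $A$. It holds for all non-Gaussian sources with bounded densities and finite means. It also allows $m+k$ sources in $\mathbb R^m$, provided that $m\ge125k+200$. Theorem 2 gives Lipschitz stability and estimation at the parametric rate for bounded classes of square models away from normal and gamma laws.

The proof uses Kotlarski's cancellation argument and the regression characterizations of normal and gamma laws [7], [11]. The additional ingredient is a way to apply these when two competing models have no coordinates in common. A centered linear form involving few sources of one model has zero regression on a subspace of small codimension. That subspace necessarily contains three forms which are independent in the *other* model. These three forms suffice to remove the unknown scale from the regression identity.

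The paper is organized as follows. Section 2 summarizes the classical facts which are used. Section 3 formulates the gain model, and Section 4 develops identities for homogeneous functions. Identifiability is proved in Section 5, and estimation is treated in Section 6. Section 7 concludes. Appendix A answers a separate question arising from Remark 1 of [9].

## 2 Summary of Classical Facts

A model $y=Az$ with $A\in\mathbb R^{m\times p}$ is called *admissible with excess $k$*, for an integer $k\ge0$, if the following hold:

1. The sources $z_1,\dots,z_p$ are independent, and none is normally distributed.
2. Each source has a bounded density and a finite mean.
3. The matrix $A$ has rank $m$, $p\le m+k$, and the columns $a_j$ are nonzero and pairwise non-parallel.

Let $\kappa_j$ be the logarithm of the characteristic function of $z_j$. It is continuously differentiable near $0$. The characteristic function $\Phi$ of $y$ satisfies

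$$\log\Phi(u)=\sum_j\kappa_j(a_j^{\rm T}u)\tag{2.1}$$

near $0$. Objects belonging to a second model $\tilde y=\tilde A\tilde z$ carry a tilde. The Euclidean norm is written $|\cdot|$, and $x_U$ is the orthogonal projection of $x$ onto a subspace $U$.

The first two facts below are found in [7, Chapter 1], and the third in [11].

**(F1)** Let $\lambda_1,\dots,\lambda_N$ be nonzero, pairwise non-proportional linear forms on a finite-dimensional space, and let $g_1,\dots,g_N$ be continuous. If $\sum_j g_j(\lambda_j(u))=0$ near $u=0$, then each $g_j$ is a polynomial near $0$.

**(F2)** If a characteristic function is the exponential of a polynomial near $0$, then its law is normal or degenerate. If it agrees near $0$ with that of an affine image of a gamma law, then the two laws agree.

**(F3)** If $\Gamma_1,\dots,\Gamma_N$ are independent gamma variables of unit scale, then their sum $G$ is such a variable, and it is independent of $(\Gamma_j/G)_j$.

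## 3 The Gain Model

Suppose that the observations are $r_1y_1,\dots,r_ny_n$, where the $y_l$ are independent samples of $y$ and the $r_l>0$ are arbitrary. Two models are indistinguishable under such gains if

$$y/|y|\ \text{ and }\ \tilde y/|\tilde y|\ \text{ have the same law.}\tag{3.1}$$

A function $F$ is said to have *degree* $s$ if $F(tx)=t^sF(x)$ for $t>0$. Then (3.1) means that

$$\mathrm E F(y)=\mathrm E F(\tilde y)\tag{3.2}$$

for every $F$ of degree $0$ which is nonnegative, or integrable under either law.

An elementary example shows that a lower bound on the dimension is needed. Let $z_1,z_2,z_3$ be independent with density $e^{-|t|}/2$. The density of $(z_1+z_2,z_1-z_2)$ has square level sets. This pair therefore has the law of $\varrho\,(w_1,w_2)$, where $w_1,w_2$ are uniform on $[-1,1]$, $\varrho$ is gamma with shape $3$, and all three are independent. Hence $(z_1+z_2,z_1-z_2,z_3)$ and $(w_1,w_2,z_3/\varrho)$ satisfy (3.1), although their mixing matrices have different columns.

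The *support* of $u\in\mathbb R^m$ in the first model is

$$\sigma(u)=\{j:a_j^{\rm T}u\ne0\}.$$

The support of a subspace is the union of the supports of its elements. Projections of $y$ onto subspaces with pairwise disjoint supports are independent. Vectors or subspaces are called *separated* if their supports are disjoint in both models. Small supports are obtained from the following lemma.

**Lemma 1** *Let $L\subset\mathbb R^N$ be a subspace of codimension at most $d$.*

*(a) Any set of $d+r$ indices supports a subspace of $L$ of dimension at least $r$.*

*(b) There are disjoint sets $B_1,B_2$, each of at most $d$ indices, with the following property. For $t=1,2$ and $j\notin B_1\cup B_t$, some $w^{j,t}\in L$ is supported in $B_t\cup\{j\}$ and has $j$-th entry $1$.*

*(c) If the functions $g_j$ are continuous and $\sum_jg_j(w_j)$ is constant for $w\in L$ near $0$, then $g_j$ is affine near $0$ for every $j\notin B_1\cup B_2$.*

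*Proof:* Write $L=\{w:\sum_jw_jc_j=0\}$ with $c_j\in\mathbb R^d$. Part (a) is a dimension count. For (b), let $B_1$ index a basis of the span of all $c_j$, and let $B_2$ index a basis of the span of those with $j\notin B_1$.

For (c), subtract constants so that $g_j(0)=0$. Evaluate the sum at $sw^{j,1}+tw^{j,2}$, at $sw^{j,1}$ and at $tw^{j,2}$. The two supports meet only in $j$, so subtraction gives $g_j(s+t)=g_j(s)+g_j(t)$ for small $s,t$. A continuous solution is linear near $0$. ∎

## 4 Identities for Homogeneous Functions

For a subspace $U\ne\{0\}$, let $\mathcal H(U,s)$ consist of the functions

$$h(x)=\varphi(x_U/|x_U|)\,|x_U|^s,$$

where $\varphi$ is smooth and positive on the unit sphere of $U$. For $\xi\neq0$ write $h_{\xi,s}(x)=|\xi^{\rm T}x|^s$.

In an admissible model every nonzero form $u^{\rm T}y$ has a bounded density. Hence $\mathrm Eh(y)<\infty$ for $-1<s\le1$. Also $\mathrm E|z_j||u^{\rm T}y|^s<\infty$ for $-1<s\le0$. This is immediate if $\sigma(u)=\{j\}$, and otherwise it follows by conditioning on $z_j$. Thus for $v\in\mathbb R^m$ and $-1<s<0$ the quantity

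$$\rho_v(h)=\frac{\mathrm{Cov}(v^{\rm T}y,h(y))}{\mathrm Eh(y)}\tag{4.1}$$

is defined. It is linear in $v$ and analytic in $s$.

If $h_t\in\mathcal H(U_t,s_t)$ and the supports $\sigma(U_t)$ are disjoint, then each source enters at most one factor of $\prod_th_t(y)$. Therefore

$$\frac{\mathrm E\big[v^{\rm T}y\prod_th_t(y)\big]}{\prod_t\mathrm Eh_t(y)}=v^{\rm T}\mathrm Ey+\sum_t\rho_v(h_t).\tag{4.2}$$

When $\sum_ts_t=-1$, the function in the numerator has degree $0$, so (3.2) applies to it. The next two lemmas convert this information at a single total degree into an identity for characteristic functions.

**Lemma 2** *Let $R$ be a real functional such that $R(h_{\xi_t,s})$ is analytic in $s\in(-1,0)$ for $t=1,2,3$. Suppose that there is a constant $c$ with*

$$\sum_{t=1}^3R(h_{\xi_t,s_t})=c,\qquad R(h_{\xi_1,-1-s})+R(h)=c\tag{4.3}$$

*for all negative $s_t$ with sum $-1$, all $s\in(-1,0)$ and all $h\in\mathcal H(U,s)$. Then $R(h)=\alpha s+\beta$ on $\mathcal H(U,s)$, with constants $\alpha,\beta$.*

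*Proof:* Differentiating the first identity shows that the derivative of $R(h_{\xi_1,s})$ at $s_1$ equals that of $R(h_{\xi_2,s})$ at $s_2$. Since $(s_1,s_2)$ ranges over an open set, $R(h_{\xi_1,s})$ is affine in $s$. The second identity gives the claim. ∎

**Lemma 3** *Let $X$ be a random vector in $U$ with characteristic function $\Psi$, let $\nu$ be a finite signed measure on $U\setminus\{0\}$, and let $b\in U$. Set*

$$\Lambda(F)=\int F\,d\nu+\mathrm E\,b^{\rm T}\nabla F(X).$$

*Suppose for some $\delta>0$ that $\mathrm E|X|$, $\mathrm E|X|^{-\delta}$ and $\int|x|^{-\delta}d|\nu|$ are finite, and that $\mathrm E|X|^{-1-\delta}$ is finite if $b\ne0$. If $\Lambda(h)=(\alpha s+\beta)\mathrm Eh(X)$ for all $h\in\mathcal H(U,s)$ and $-\delta<s<0$, then*

$$\Lambda(e^{{\rm i}u^{\rm T}x})=\alpha\,u^{\rm T}\nabla\Psi(u)+\beta\,\Psi(u),\qquad u\in U.\tag{4.4}$$

*Proof:* The hypothesis extends by linearity to every smooth $\varphi$. It extends by analyticity to $-\delta<\operatorname{Re}s<0$, and by dominated convergence to imaginary $s$. Since $x^{\rm T}\nabla h=sh$, it states that

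$$\Lambda(F)=\mathrm E[\alpha X^{\rm T}\nabla F(X)+\beta F(X)]\tag{4.5}$$

for $F=h$.

Fourier inversion in $\log|x|$ gives (4.5) for $F=\varphi(x/|x|)\chi(\log|x|)$ with $\chi\in C_c^\infty(\mathbb R)$. Sums of such products approximate every function in $C_c^\infty(U\setminus\{0\})$ in $C^1$, with supports in a fixed annulus. So (4.5) holds for $F=e^{{\rm i}u^{\rm T}x}\chi(N^{-1}\log|x|)$. Choose $\chi=1$ near $0$ and let $N\to\infty$. Dominated convergence gives (4.4). ∎

The next lemma is Kotlarski's argument [10] in the form needed here.

**Lemma 4** *Let two admissible models satisfy (3.1), and let $\xi_1,\xi_2,\xi_3$ be nonzero and pairwise separated. Then there is $\lambda>0$ such that $\tilde y_U$ has the law of $\lambda y_U$ for every subspace $U$ separated from at least one $\xi_t$. This includes the three lines $\mathbb R\xi_t$.*

*Proof:* For $|s|<1$ set

$$q_t(s)=\log\mathrm E|\xi_t^{\rm T}\tilde y|^s-\log\mathrm E|\xi_t^{\rm T}y|^s.$$

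By (3.2), $\sum_tq_t(s_t)=0$ whenever $\sum_ts_t=0$. Differentiation, together with $q_t(0)=0$, gives $q_t(s)=s\log\lambda$ with a common $\lambda$.

Now apply (3.2) to $h\,h_{\xi_t,-s}$ with $h\in\mathcal H(U,s)$. This gives $\mathrm Eh(\tilde y)=\lambda^s\mathrm Eh(y)$. Uniqueness of the Mellin transform, applied for each $\varphi$, proves the claim. ∎

**Lemma 5** *Let $z$ be integrable and nondegenerate, with logarithmic characteristic function $\kappa$. Suppose that $(\alpha t+{\rm i}b)\kappa'(t)$ is affine near $0$, where $\alpha,b$ are real and not both zero. If $\alpha=0$, then $z$ is normal. If $\alpha\ne0$, then $b\ne0$ and $(b/\alpha)z$ is a translate of a gamma variable of unit scale.*

*Proof:* The first case follows from (F2). In the second case take $\alpha=1$. Then $\kappa'(t)=c-\gamma/(t+{\rm i}b)$ with constants $c,\gamma$. Nondegeneracy gives $\gamma\ne0$, and continuity at $0$ then gives $b\ne0$.

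Thus the characteristic function equals $e^{ct}(1-{\rm i}t/b)^{-\gamma}$ near $0$. Its first two derivatives show that $\gamma=b^2\,\mathrm{Var}\,z>0$ and that $c$ is imaginary. The claim follows from (F2). ∎

## 5 Identifiability of the Mixing Matrix

Throughout this section, two admissible models with excess $k$ satisfy (3.1), and $m\ge125k+200$. The analysis begins by finding forms with small support in both models.

**Lemma 6** *Let $W\subset\mathbb R^m$ have codimension at most $q$, and suppose that $m\ge3(2k+q+4)$. Then some nonzero $\eta\in W$ satisfies*

$$|\sigma(\eta)|+|\tilde\sigma(\eta)|\le7k+4q+13.$$

*Proof:* Choose a set $S$ of $k+q+3$ sources of the second model, and define

$$E_0=\{\eta\in W:\tilde\sigma(\eta)\subset S,\ \eta^{\rm T}\mathrm E\tilde y=0\},\qquad H=\{u:\tilde\sigma(u)\cap S=\emptyset\}.$$

Then $\dim E_0\ge2$. Also $A^{\rm T}H$ has codimension at most $d=2k+q+3$ in $\mathbb R^p$.

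For $\eta\in E_0$, the variable $\eta^{\rm T}\tilde y$ is centered and independent of $\tilde y_H$. Hence (3.2) gives

$$\mathrm E[\eta^{\rm T}y\,F(y_H)]=0\tag{5.1}$$

for every $F$ of degree $-1$ for which this expectation converges absolutely.

Choose three disjoint sets $I_1,I_2,I_3$, each of $d+1$ sources of the first model. By Lemma 1(a) there are nonzero $\xi_t\in H$ with $\sigma(\xi_t)\subset I_t$. Put

$$U=\{u\in H:\sigma(u)\cap I_1=\emptyset\}.$$

By (4.2) and (5.1), the functional $\rho_\eta$ satisfies (4.3). Lemma 2 gives $\rho_\eta(h)=\alpha(\eta)s+\beta(\eta)$ on $\mathcal H(U,s)$. The slope $\alpha$ is linear in $\eta$, so a nonzero $\eta\in E_0$ can be fixed with $\alpha(\eta)=0$.

Apply Lemma 3 with $X=y_U$, $b=0$ and $\nu(\cdot)=\mathrm E[\eta^{\rm T}(y-\mathrm Ey);\,y_U\in\cdot\,]$. Division by $\Phi(u)$ and (2.1) show that

$$\sum_j(a_j^{\rm T}\eta)\,\kappa_j'(a_j^{\rm T}u)$$

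is constant for $u\in U$ near $0$.

The space $A^{\rm T}U$ has codimension at most $d$ in the coordinates outside $I_1$. By Lemma 1(c), $(a_j^{\rm T}\eta)\kappa_j'$ is affine near $0$ for all but $2d$ of these coordinates. Since no source is normal, Lemma 5 gives $a_j^{\rm T}\eta=0$ for them. Thus $|\sigma(\eta)|\le3d+1$, while $|\tilde\sigma(\eta)|\le k+q+3$. ∎

**Lemma 7** *After rescaling $\tilde y$, and reordering and rescaling the sources, there are $\theta\in\mathbb R^m$ and an index set $M$, omitting at most $40k+65$ columns of $A$, such that*

$$a_j-\tilde a_j=\theta,\qquad j\in M.\tag{5.2}$$

*If $\theta\ne0$, then for each $j\in M$ the laws of $z_j$ and $\tilde z_j$ are translates of the same gamma law of unit scale.*

*Proof:* Lemma 6 with $q=0$ gives $\xi_1\ne0$ whose two supports have total size at most $7k+13$. Let $U$ be the space of all vectors separated from $\xi_1$. Its codimension is at most $7k+13$.

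Lemma 6 with $W=U$ gives a nonzero $\xi_2\in U$ whose supports have total size at most $35k+65$. Since $m>42k+78$, some $\xi_3\ne0$ is separated from both. Rescale $\tilde y$ so that $\lambda=1$ in Lemma 4. Then, for $u\in U$ near $0$,

$$\sum_j\kappa_j(a_j^{\rm T}u)-\sum_l\tilde\kappa_l(\tilde a_l^{\rm T}u)=0.\tag{5.3}$$

Now let $v\in\mathbb R^m$ be arbitrary. Write (4.2) in both models for the products of total degree $-1$ occurring in (4.3). The numerators agree by (3.2), and the denominators agree by Lemma 4. Hence Lemma 2 applies to $\rho_v-\tilde\rho_v$. Its slope is linear in $v$ and is written $\theta^{\rm T}v$.

Apply Lemma 3 with $X=y_U$, $b=0$ and

$$\nu(\cdot)=\mathrm E[v^{\rm T}(y-\mathrm Ey);\,y_U\in\cdot\,]-\mathrm E[v^{\rm T}(\tilde y-\mathrm E\tilde y);\,\tilde y_U\in\cdot\,].$$

After division by $\Phi(u)=\tilde\Phi(u)$, it follows for $u\in U$ near $0$ that

$$\sum_j\big[(\theta^{\rm T}v)\,a_j^{\rm T}u+{\rm i}\,a_j^{\rm T}v\big]\kappa_j'(a_j^{\rm T}u)-{\rm i}\sum_l(\tilde a_l^{\rm T}v)\,\tilde\kappa_l'(\tilde a_l^{\rm T}u)=\text{const}.\tag{5.4}$$

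Regard the columns of both matrices as linear forms on $U$, and group the nonzero forms into classes under proportionality. By (5.3), (F1) and (F2), a class with only one member would give a normal source. Thus every class has at least two members, and there are at most $m+k$ classes.

Put $e=8k+13$, so that $\dim U\ge m+k-e$. Choosing one form from each class embeds $U$ in a coordinate space with codimension at most $e$. By Lemma 1(c), outside a fixed set of at most $2e$ exceptional classes, the contribution of each class to (5.3) and to (5.4) is affine.

The columns of either matrix span the dual of $U$, so they occupy at least $\dim U$ classes. Consequently at most $2e$ columns of $A$ vanish on $U$ or share a class with another column of $A$. Likewise, at most $e$ classes contain two or more columns of $\tilde A$. Discard the former columns, together with the columns of $A$ in the latter classes and in the exceptional classes. At most $5e=40k+65$ columns are discarded. Let $M$ index the rest.

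For $j\in M$, the class of $a_j$ has exactly one other member, which belongs to $\tilde A$. Label it $\tilde a_j$, and scale it so that $\tilde a_j^{\rm T}u=a_j^{\rm T}u$ on $U$. By (5.3), $\kappa_j'-\tilde\kappa_j'$ is constant near $0$. By (5.4), the function

$$\big[(\theta^{\rm T}v)\,t+{\rm i}\,(a_j-\tilde a_j)^{\rm T}v\big]\kappa_j'(t)$$

is therefore affine near $0$ for every $v$.

Taking $v\perp\theta$ in Lemma 5 gives $a_j-\tilde a_j=b_j\theta$ for some real $b_j$. This finishes the proof if $\theta=0$. Otherwise take $\theta^{\rm T}v=1$. Lemma 5 shows that $b_j\ne0$ and that $b_jz_j$ is a translated gamma variable of unit scale. By (F2), $b_j\tilde z_j$ has the same law up to translation. Multiplying both sources by $b_j$ and dividing both columns by $b_j$ gives (5.2). ∎

The gamma alternative arises from the independence property (F3). A different argument is used to exclude it.

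**Lemma 8** *In Lemma 7, $\theta=0$.*

*Proof:* Suppose that $\theta\ne0$. Form a matrix $C$ with first column $\theta$, followed by the columns of $\tilde A$ and the columns $a_j$ with $j\notin M$. It has rank $m$ and at most $m+d$ columns, where $d=41k+66$.

Apply Lemma 1(b) to

$$L=\{(c_j^{\rm T}u)_{j\ge2}:c_1^{\rm T}u=0\},\tag{5.5}$$

which has codimension at most $d$. Since $|M|\ge m-40k-65\ge2d+3$, there is $T\subset M$ with $|T|=d+3$ such that the columns $\tilde a_j$, $j\in T$, lie outside $B_1$.

For each $j\in T$, Lemma 1(b) supplies a form which equals $1$ on $\tilde a_j$ and vanishes on $\theta$ and on the other columns indexed by $T$. Therefore $\theta\notin\operatorname{span}\{\tilde a_j:j\in T\}$. Choose $v$ with $\theta^{\rm T}v=1$ and $\tilde a_j^{\rm T}v=0$ for $j\in T$. By (5.2), $a_j^{\rm T}v=1$ for $j\in T$.

For $j\in T$ write $z_j=\Gamma_j+t_j$ and $\tilde z_j=\tilde\Gamma_j+\tilde t_j$, where $\Gamma_j$ and $\tilde\Gamma_j$ have the same gamma law of unit scale. The vectors orthogonal to all columns of $C$ other than $\tilde a_j$, $j\in T$, form a space of dimension at least $3$. On this space (5.2) gives $a_j^{\rm T}\eta=\tilde a_j^{\rm T}\eta=:\eta_j$ for $j\in M$. Choose a nonzero $\eta$ in it with $\sum_T\eta_jt_j=\sum_T\eta_j\tilde t_j=0$. Then

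$$\eta^{\rm T}y=\sum_T\eta_j\Gamma_j,\qquad \eta^{\rm T}\tilde y=\sum_T\eta_j\tilde\Gamma_j.$$

Put $G=\sum_T\Gamma_j$ and $D=\eta^{\rm T}y/G$, and define $\tilde G,\tilde D$ in the same way. Then $v^{\rm T}y=G+\zeta$ and $v^{\rm T}\tilde y=\tilde\zeta$, where $\zeta$ and $\tilde\zeta$ involve only constants and sources outside $T$. By (3.1), the variables

$$\frac{v^{\rm T}y}{|\eta^{\rm T}y|}=\frac{1+\zeta/G}{|D|},\qquad\frac{v^{\rm T}\tilde y}{|\eta^{\rm T}\tilde y|}=\frac{\tilde\zeta/\tilde G}{|\tilde D|}$$

have the same law. By (F3), numerator and denominator on each right side are independent, and $D$ has the law of $\tilde D$.

Take moments of order $s\in(0,1)$ of the positive and negative parts. They are finite, since $\mathrm EG^{-s}\,\mathrm E|D|^{-s}=\mathrm E|\eta^{\rm T}y|^{-s}<\infty$. Cancelling $\mathrm E|D|^{-s}$ shows that $1+\zeta/G$ and $\tilde\zeta/\tilde G$ have the same law. The first is absolutely continuous away from $1$, and the second away from $0$. So the common law has a density $f$. If $\gamma$ is the shape of $G$, then

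$$f(x)=\frac{\mathrm E\big[\tilde\zeta_+^{\gamma}e^{-\tilde\zeta_+/x}\big]}{\Gamma(\gamma)\,x^{\gamma+1}}\quad(x>0),\qquad f(x)=\frac{\mathrm E\big[\zeta_-^{\gamma}e^{-\zeta_-/(1-x)}\big]}{\Gamma(\gamma)\,(1-x)^{\gamma+1}}\quad(x<1).\tag{5.6}$$

The first expression is holomorphic for $\operatorname{Re}x>0$, and the second for $\operatorname{Re}x<1$. They agree on $(0,1)$, so they define an entire function.

For $w\ge0$ and $a>0$ one has $w^\gamma e^{-aw}\le(\gamma/a)^\gamma$. Also $\operatorname{Re}(1/x)\ge1/(2|x|^2)$ when $\operatorname{Re}x\ge\frac12$. Hence the first expression grows at most polynomially on $\operatorname{Re}x\ge\frac12$. The same holds for the second on $\operatorname{Re}x\le\frac12$. By Liouville's theorem $f$ is a polynomial, which is impossible for a probability density on $\mathbb R$. ∎

**Theorem 1** *Let $y=Az$ and $\tilde y=\tilde A\tilde z$ be admissible models in $\mathbb R^m$ with excess $k$, where $m\ge125k+200$. If $y/|y|$ and $\tilde y/|\tilde y|$ have the same law, then $A$ and $\tilde A$ have the same number of columns, and their columns agree up to order and nonzero factors. If the matrices are square, then $\tilde y$ also has the law of $\lambda y$ for some $\lambda>0$.*

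*Proof:* Call a column of $A$ *unmatched* if it is parallel to no column of $\tilde A$. By Lemmas 7 and 8 there are at most $40k+65$ such columns. Suppose that there is one, and call it $c_1$.

Form $C$ from $c_1$, the other unmatched columns and the columns of $\tilde A$. It has rank $m$ and at most $m+d$ pairwise non-parallel columns, where $d=41k+65$. Every column of either model is parallel to a column of $C$. Hence vectors with disjoint supports with respect to $C$ are separated. Note that $m\ge3(d+1)$.

Apply Lemma 1(b) to the space (5.5) for this matrix. Choose a set $T$ of $d+1$ indices outside $\{1\}\cup B_1\cup B_2$, and put

$$U=\{u:c_j^{\rm T}u=0\ \text{ for all } j\in T\}.$$

By Lemma 1(a) there are nonzero $\xi_1,\xi_2,\xi_3$ supported, with respect to $C$, in $T$ and in two further disjoint sets of $d+1$ indices. Lemma 4 now gives (5.3) on this space $U$, after rescaling $\tilde y$.

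It is claimed that the form defined by $c_1$ on $U$ is nonzero and is not proportional to that of any other column of $C$. Otherwise there is a relation

$$c_1=\beta c_l+\sum_{j\in T}\beta_jc_j,\qquad l\notin T\cup\{1\}.$$

Choose $t\in\{1,2\}$ with $l\notin B_t$. For $j\in T$, the form giving $w^{j,t}$ equals $1$ on $c_j$ and vanishes on every other column in this relation. Hence $\beta_j=0$. This leaves $c_1=\beta c_l$, which is impossible.

The source belonging to $c_1$ is therefore alone in its class in (5.3). By (F1) and (F2) it is normal, a contradiction. So no column of $A$ is unmatched. Interchanging the models proves the first assertion.

In the square case, reorder and rescale so that $\tilde A=A$. The rows of $A^{-1}$ are then pairwise separated. Lemma 4 shows that each $\tilde z_j$ has the law of $\lambda z_j$ with a common $\lambda$, and independence gives the second assertion. ∎

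**Remark 1** *Excess sources also permit additive artifacts. Suppose that each sample is observed as $r_ly_l+b_l$, where $b_l$ is an arbitrary element of a known $q$-dimensional subspace, such as the constant images. Projection onto the orthogonal complement gives a gain model with excess $k+q$. Suppose that the projected columns are nonzero and pairwise non-parallel, and that $m-q\ge125(k+q)+200$. Then Theorem 1 determines the projected columns.*

## 6 Stability and Robust Estimation

Fix $m\ge200$ and $R>1$. Let $\mathcal P_R$ be the class of admissible square models with $\|A\|,\|A^{-1}\|\le R$ in which every source satisfies the following:

1. Its density and its second moment are at most $R$.
2. Its Kolmogorov distance from every normal law, and from every affine image of a gamma law, is at least $1/R$.

This class is compact under convergence of matrices and weak convergence of sources. Matrices are compared by

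$$\operatorname{dist}(A,\tilde A)=\min_{\pi}\max_j\,\sin\angle(a_j,\tilde a_{\pi(j)}),$$

where $\pi$ ranges over permutations.

Let $\mathcal C$ consist of the intersections of two cones of the form $\{x:v^{\rm T}x>t|Qx|\}$, where $v$ is a vector, $t$ a real number and $Q$ a matrix. For laws on $\mathbb R^m$ put

$$\|P-\tilde P\|_{\mathcal C}=\sup_{K\in\mathcal C}|P(K)-\tilde P(K)|.$$

This quantity depends only on directions. The cones over spherical caps belong to $\mathcal C$, so for admissible models it vanishes exactly when (3.1) holds.

**Lemma 9** *Let $X\in\mathbb R^6$ consist of six sources of a model in $\mathcal P_R$. Let $f$ range over the functions $(v^{\rm T}x/|x|)^a$ with $|v|=1$ and $a\in\mathbb N$. Then the vectors $\big(\mathrm E\nabla f(X),\ \mathrm{Cov}(X,f(X))\big)$ span $\mathbb R^{12}$.*

*Proof:* Suppose that

$$\Lambda(f)=b^{\rm T}\mathrm E\nabla f(X)+\mathrm{Cov}(c^{\rm T}X,f(X))$$

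vanishes for all these $f$. They span the polynomials on the sphere, and $\mathrm E|X|^{-1}<\infty$. Hence $\Lambda$ vanishes on every function of degree $0$ which is smooth away from the origin.

Split the coordinates into three planes $U_1,U_2,U_3$. Let $h_t\in\mathcal H(U_t,s_t)$ with $|s_t|<\frac12$ and $\sum_ts_t=0$. Then $\Lambda(h_1h_2h_3)=0$. To see this, cut off smoothly where some $|x_{U_t}|/|x|$ is small and pass to the limit. The function $h_1h_2h_3\,(1+|x|+\sum_t|x_{U_t}|^{-1})$ is an integrable majorant, up to a constant.

Independence now gives

$$\sum_t\frac{\Lambda(h_t)}{\mathrm Eh_t(X)}=0.$$

As in Lemma 2, each summand is an affine function $\alpha s_t+\beta_t$ of its degree alone. Apply Lemma 3 on $U_t$ and evaluate (4.4) along a coordinate axis $j$. For small real $r$ this gives

$${\rm i}b_jr-c_j\big({\rm i}\kappa_j'(r)+\mathrm EX_j\big)=\alpha r\kappa_j'(r)+\beta_t.$$

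The source is neither normal nor an affine image of a gamma variable. Lemma 5 therefore gives $\alpha=c_j=0$, and then $b_j=0$. ∎

**Theorem 2** *For $m\ge200$ there is a constant $C_0=C_0(m,R)$ with the following properties.*

*(a) Any two models in $\mathcal P_R$, with laws $P$ and $\tilde P$, satisfy $\operatorname{dist}(A,\tilde A)\le C_0\|P-\tilde P\|_{\mathcal C}$.*

*(b) Draw $n$ independent samples from a model in $\mathcal P_R$. Let an adversary who sees them multiply each by a positive number, and replace at most $\varepsilon n$ of them arbitrarily. Let $\hat A$ be the matrix of a model in $\mathcal P_R$ whose $\mathcal C$-distance from the resulting empirical law is within $1/n$ of the infimum. Then, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\operatorname{dist}(A,\hat A)\le C_0\Big(\varepsilon+\sqrt{\log(2/\delta)/n}\Big).\tag{6.1}$$

*Proof:* If (a) fails, there are pairs of models, indexed by $N$, with

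$$\|P_N-\tilde P_N\|_{\mathcal C}\big/\operatorname{dist}(A_N,\tilde A_N)\to0.$$

Pass to a convergent subsequence. The limits have densities, so they assign the same probabilities to the cones over caps and satisfy (3.1). By Theorem 1 their columns agree up to order and scale.

After reordering and rescaling the columns of $\tilde A_N$, it follows that

$$\tilde A_N^{-1}A_N=I+\Xi_N,\qquad \operatorname{diag}\Xi_N=0,\qquad \Xi_N\to0.$$

Moreover $\operatorname{dist}(A_N,\tilde A_N)=O(\|\Xi_N\|)$. Along a further subsequence, $\Xi_N/\|\Xi_N\|\to\Xi\ne0$.

Take disjoint sets $J,J'$ of six indices, and functions $f$ of $x_J$ and $g$ of $x_{J'}$ as in Lemma 9. Let $F_N(Z)$ be the covariance of $f$ and $g$ at $x=(I+Z)z_N$. Then $F_N(0)=0$. The covariance also vanishes at $x=\tilde A_N^{-1}\tilde y_N$.

A monomial has variation at most $2$ on $[-1,1]$. Thus $f$, $g$ and $fg$, composed with $\tilde A_N^{-1}$, are mixtures of indicators of sets in $\mathcal C$ with bounded total weight. Therefore

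$$F_N(\Xi_N)=O(\|P_N-\tilde P_N\|_{\mathcal C})=o(\|\Xi_N\|).\tag{6.2}$$

The integrands in the derivative of $F_N$ are bounded by a constant times $|z_N|(|x_J|^{-1}+|x_{J'}|^{-1})$. For small $Z$, the vectors $x_J$ and $x_{J'}$ have uniformly bounded densities. Their reciprocal norms are then bounded in $L^4$, so the integrands are bounded in $L^{4/3}$. Uniform integrability and weak convergence show that $F_N'(Z_N)$ tends to the derivative at $0$ for the limiting sources $z$, whenever $Z_N\to0$.

Divide (6.2) by $\|\Xi_N\|$ and pass to the limit. By independence, only terms joining $J$ to $J'$ remain:

$$\sum_{j\in J,\;l\in J'}\Big[\Xi_{jl}\,\mathrm E\partial_jf\;\mathrm{Cov}(z_l,g)+\Xi_{lj}\,\mathrm{Cov}(z_j,f)\;\mathrm E\partial_lg\Big]=0.$$

By Lemma 9, $\Xi_{jl}=\Xi_{lj}=0$ for $j\in J$ and $l\in J'$. Every pair $j\ne l$ can be treated in this way. So $\Xi=0$, a contradiction. This proves (a).

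Each set in $\mathcal C$ is a Boolean combination of a bounded number of linear and quadratic inequalities. Hence $\mathcal C$ has finite Vapnik–Chervonenkis dimension. By the standard uniform deviation bound [14], with probability at least $1-\delta$ the uncorrupted empirical law is within $C_1(m)\sqrt{\log(2/\delta)/n}$ of $P$.

Gains do not change membership in a cone, and the replacements change every empirical probability by at most $\varepsilon$. The triangle inequality and (a) give (6.1), after enlarging $C_0$. This last step is the usual minimum distance argument [4]. ∎

**Remark 2** *The constant $C_0$ comes from compactness and is not explicit. No claim is made that $\hat A$ can be computed in polynomial time.*

## 7 Conclusion

For admissible models with $m\ge125k+200$, the lengths of the samples are not needed to identify the independent components. Every sample may carry an arbitrary gain, even when the sources are skewed, uncentered and more numerous than the measurements. On the square classes $\mathcal P_R$, estimation at the parametric rate remains possible, and a further fraction $\varepsilon$ of outliers costs $O(\varepsilon)$.

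The constants in the dimension bound have not been optimized. The example in Section 3 shows that the statement fails for $m=3$, and the intermediate dimensions are not decided here. In particular, the two-component experiment of [9] is not covered.

## A A Periodic Orbit of the Iteration for the Geometric Median

For data $y_j$ and $\tau>0$, the scheme (3.6) – (3.7) of [9] can be written as

$$d_j^+=\frac{d_j+\tau(\mu-y_j)}{1+\tau|\mu-y_j|},\qquad \mu^+=\mu-\frac{\sum_jd_j^+}{\tau W},\qquad W=\sum_j\frac1{1+\tau|\mu-y_j|}.\tag{A.1}$$

Local convergence is proved there for large $\tau$, and Remark 1 of [9] reports convergence in computations for all $\tau>0$. The following result shows that this observation does not extend to all initial values. It does not assert that the orbit is attracting.

**Theorem 3** *Let $y_j=\omega^j$, $j\in\mathbb Z/8\mathbb Z$, with $\omega=e^{{\rm i}\pi/4}$, be the vertices of a regular octagon in $\mathbb C$. For every sufficiently small $\tau>0$, the iteration (A.1) has an orbit with all $|d_j|\le1$ and $\mu_l=\omega^l\mu_0\ne0$.*

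*Proof:* Given $\mu$, put $r_j=\mu\omega^{-j}-1$ and consider the cyclic system

$$(1+\tau|r_j|)\,\delta_{j-1}=\delta_j+\tau r_j.\tag{A.2}$$

Each step maps the closed unit disc into itself, and the composition of the eight steps is a contraction. So (A.2) has a unique solution in the disc, and it is continuous in $\mu$.

With $d_j=\omega^j\delta_j$, (A.2) states that $d_j^+=\omega d_{j-1}$. By rotational symmetry it remains to find $\mu\ne0$ with $\mu^+=\omega\mu$. Multiply (A.2) by $\omega^j$, sum over $j$, and use $(\omega-1)^2/\omega=\sqrt2-2$. The condition becomes

$$F_\tau(\mu):=\big[(\sqrt2-2)W+8\big]\mu-\sum_j\omega^j|r_j|\,\delta_{j-1}=0.$$

From (A.2), $\delta_j-\delta_{j-1}=O(\tau)$ and $\sum_j|r_j|\delta_{j-1}=-8$. Hence, as $\tau\to0$, $F_\tau/8$ converges uniformly on the unit disc to

$$F(\mu)=(\sqrt2-1)\mu+\frac{\sum_j\omega^j|\mu-\omega^j|}{\sum_j|\mu-\omega^j|}.$$

For real $r\to0$ one has $F(r)=(\sqrt2-\frac32)r+O(r^2)$. Also $F(1)=0.414\ldots-0.351\ldots>0$. Thus $F(r_-)<0<F(r_+)$ for some $0<r_-<r_+<1$.

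For $\mu=re^{{\rm i}\phi}$, the quantity $\operatorname{Im}(\bar\mu F(\mu))$ is a positive multiple of $-H_r'(\phi)$, where $H_r(\phi)=\sum_j|\mu-\omega^j|^3$ is even in $\phi$. By the binomial series and Euler's transformation, the $l$-th Fourier coefficient of $|1-re^{{\rm i}\phi}|^3$ is

$$\frac{(-3/2)_l}{l!}\,r^l(1-r^2)^4\,{}_2F_1\big(l+\tfrac52,\tfrac52;l+1;r^2\big),$$

which is positive for $l\ge2$. Only multiples of $8$ contribute to $H_r$. So $H_r''(0)<0$ for $r_-\le r\le r_+$.

It follows that on a thin sector $r_-\le r\le r_+$, $|\phi|\le\phi_0$, the real part of $\bar\mu F$ has strictly opposite signs on the two arcs. Its imaginary part has strictly opposite signs on the two radial sides. These signs persist for $\bar\mu F_\tau$ when $\tau$ is small. The Poincaré–Miranda theorem gives a zero of $F_\tau$ in the sector. ∎
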